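# Matching Any Recurrent Memory on Sharp Dependencies using Reservoir Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An episodic memory keeps a few past states verbatim, whereas a recurrent memory may keep any summary that fits. Young, Sutton and Yang accepted the first restriction in exchange for credit assignment without backpropagation through time. We show that for sharp dependencies, meaning questions about at most $k$ past states, the restriction costs only a constant factor. For any $b$-bit recurrent memory reading independent states, there is one reservoir with $O(b)$ slots whose mean squared error is no larger, at every time and on every function of features of $k$ past states. The constant depends only on $k$ and on the probability of the rarest feature value. It does not depend on the history length or the size of the state space. Product-weighted reservoir sampling realizes this reservoir to any accuracy, with one write weight per state. Consequently, learning such a task through a reservoir takes at most a logarithmic factor more episodes than learning it through the best recurrent memories.

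&nbsp;

An agent with bounded memory has to forget, and it can do so in two ways. It can compress its history into a recurrent state, or it can keep some observations intact and discard the others. Young, Sutton and Yang (2018) chose the second way, because a stored state can be credited directly when it proves useful. They aimed their method at problems where a decision hinges on a few particular past states, and compared it with a recurrent network on one such problem.

This leaves open what the choice gives up. A recurrent state can hold parities, majorities and other superpositions of arbitrarily many observations, and it can recode them at every step. A reservoir can only admit and evict. One might expect compression to gain an advantage that grows with the history, particularly when the agent does not know which states will matter or when.

In this work we prove that, for independent states, there is no such advantage. One reservoir with $O(b)$ slots matches a given $b$-bit recurrent memory on all sharp queries at all times, and it decides what to keep without looking at the states. The comparison has no additive error. This matters because a small memory facing a long history knows very little about a typical query, and those small amounts determine how fast it can learn.

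The main difficulty is that an evicted state never returns. For one read time, a suitable set of states comes from a moment inequality. The sets for different read times must then be fitted into one eviction schedule, and the natural dyadic construction loses a factor logarithmic in the history length. Most of the proof is spent removing that factor.

## 1 Related Work

The reservoir memory of Young, Sutton and Yang (2018) was developed further by Young and Sutton (2018) and Young (2019). These works study how to train the write weights. Our question is how much such a memory can retain.

The closest theorem in spirit is that of Sharan, Kakade, Liang and Valiant (2018). If past and future share $I$ units of information, a window of $I/\epsilon$ observations predicts the next one with excess log loss $\epsilon$, averaged over time. They observe that this average hides long-range dependencies, and suggest evaluation at selected times, as in question answering. Our guarantee holds for every time and every recall query. Our auxiliary Theorem 3 uses the same chain-rule accounting as their argument and as the conditioning lemma of Raghavendra and Tan (2012).

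Recall of single items is governed by standard entropy bounds (Nayak, 1999; see arXiv:2612.13325 for a recent lag-weighted version). For $k$ items at one time, the level-$k$ inequality bounds total recall over all $k$-subsets (O'Donnell, 2014, Section 9.5), and Gavinsky et al. (2007) apply such bounds to one-way communication. Blei (2001, Chapter XIII) bounds moments of a sparse Rademacher chaos through the number of its terms supported on small sets. Our Lemma 2 is a weighted, single-scale form of that principle. Memory lower bounds for particular planted problems appear in Shamir (2014), Dagan and Shamir (2018), and Garg et al. (2026). We know of no earlier theorem that turns an arbitrary recurrent memory into an eviction schedule of comparable size that is as accurate on every $k$-state query.

Our proof borrows random dyadic grids from Nazarov, Treil and Volberg (2003), and stopping-time decompositions from the tradition begun by Carleson (1962). Measuring information conditionally on an earlier memory state follows Braverman, Garg and Woodruff (2020).

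## 2 Architecture

The agent observes finite-valued states $S_1,\dots,S_T$. Unless we say otherwise they are independent, but they need not be identically distributed. We write $[t]=\{1,\dots,t\}$, $(u,v]=[v]\setminus[u]$ and $S_A=(S_i)_{i\in A}$. Information is measured in nats.

A **recurrent memory with $b$ bits** is a sequence $M_t=\phi_t(M_{t-1},S_t)$, where $M_0$ is constant and each $M_t$ takes at most $2^b$ values. Here $b\ge1$ is an integer and the maps $\phi_t$ are arbitrary. Randomized updates are included by treating their coins as a part of $S_t$ that no query uses.

A **schedule with $n$ slots** is a sequence of index sets satisfying
$$R_0=\emptyset,\qquad R_t\subseteq R_{t-1}\cup\{t\},\qquad |R_t|\le n.$$
A **reservoir** is a random schedule independent of the states. Its content at time $t$ is $(R_t,S_{R_t})$, so a slot holds a whole state and its time index.

A **$(k,\alpha)$-query at time $t$** is a real random variable
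$$h=F\big(\xi_1(S_{i_1}),\dots,\xi_j(S_{i_j})\big),\qquad j\le k,\quad i_1<\dots<i_j\le t,$$
where each feature $\xi_l(S_{i_l})$ takes each of its possible values with probability at least $\alpha$. For example, if the states are vectors of independent fair bits, of any length, then every function of $k$ past bits is a $(k,2^{-k})$-query.

Let $\operatorname{err}(h\mid W)=E(h-E[h\mid W])^2$ be the least mean squared error attainable from $W$. Our main result is the following.

**Theorem 1.** *For every $k\ge1$ and $0<\alpha\le1$ there is a constant $C(k,\alpha)$ with this property. For every recurrent memory with $b$ bits, there is a reservoir with at most $C(k,\alpha)\,b$ slots such that*
$$\operatorname{err}(h\mid R_t,S_{R_t})\le \operatorname{err}(h\mid M_t)$$
*for all $t\le T$ and all $(k,\alpha)$-queries $h$ at time $t$.*

*Proof.* See Appendix D. ∎

## 3 Algorithm

We first measure how much a memory recalls about a set of states jointly, and show that a reservoir can contain each set with proportional probability. We then remove the constant of proportionality and convert the reservoir into write weights. Throughout, $C$ denotes a constant that depends only on $k$ and may change from line to line.

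### 3.1 Recall Estimate

Let $E_i$ denote averaging over $S_i$. The Hoeffding–Efron–Stein components of a function $g$ of the states are
$$g^{=A}=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i\,g.$$
They are mutually orthogonal projections of $g$ and sum to $g$. The component $g^{=A}$ depends only on $S_A$, and $\|g^{=A}\|_p\le2^{|A|}\|g\|_p$ for $1\le p\le\infty$ (see O'Donnell, 2014, Section 8.3). All norms refer to the law of the states.

Let $f$ be the density, relative to that law, of the conditional law of the states given $W$. Define
$$\beta(A\mid W)=\|f^{=A}\|_1.$$
For fair $\pm1$ states this is $\big|E[\prod_{i\in A}S_i\mid W]\big|$. Three properties follow directly from the definition.

- **(P1)** $\beta(A\mid W)$ is a convex function of the conditional law of $S_A$. It is at most $2^{|A|}$, and it equals $1$ for $A=\emptyset$.
- **(P2)** If $A,B$ are disjoint and $S_A,S_B$ are independent given $W$, then $\beta(A\cup B\mid W)=\beta(A\mid W)\,\beta(B\mid W)$.
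- **(P3)** $|E[h^{=A}\mid W]|\le\|h^{=A}\|_\infty\,\beta(A\mid W)$.

#### 3.1.1 One-Read Case

For an integer $a\ge1$, put
$$\psi_a(x)=\begin{cases}(x-1)^2,&0\le x\le e^2,\\ x(\ln x)^a,&x>e^2.\end{cases}$$
The quantity $E\psi_1(f)$ is comparable to relative entropy. The next lemma therefore replaces a posterior by a random set whose expected size is of the order of the information in that posterior.

**Lemma 1.** *Let $f$ be a probability density relative to the law of $S_I$, where $I\subseteq[T]$. There is a random set $U\subseteq I$ such that*
$$\|f^{=A}\|_1^2\le C\,P(A\subseteq U)\quad(|A|\le k),\qquad E|U|^a\le(2k)^aE\psi_a(f)\quad(a\ge1).$$

*Proof.* See Appendix A. ∎

#### 3.1.2 Multiple-Read Case

We will need a slightly larger class of memories. A **hybrid memory of size $b$** is a sequence $Y_t=(M_t,S_{H_t})$ with $Y_0$ constant, where $H$ is a fixed schedule with $b$ slots and $M_t=\phi_t(Y_{t-1},S_t)$ takes at most $2^b$ values. Its **recall** of $A\subseteq[t]$ is
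$$\rho_t(A)=E\,\beta(A\mid Y_t)^2.$$

**Theorem 2.** *For every $k$ there is a constant $C_k$ such that every hybrid memory of size $b\ge k$ has a reservoir with $b$ slots satisfying*
$$\rho_t(A)\le C_k\,P(A\subseteq R_t)\qquad\text{for all }t\le T,\ A\subseteq[t],\ |A|\le k.$$

*Proof.* See Appendix B. ∎

The proof puts a price on each pair $(A,t)$ and measures time by the reward that the best schedule has collected so far. It cuts this clock into dyadic blocks and applies Lemma 1 to each block. Averaged over the clock, the blocks in use require only $O(b)$ slots. At exceptional times they require many more, so we stop adding blocks when the slots run out. A query that has already met a stored block has at most $k-1$ states left to find, and we finish it by induction with a new clock.

### 3.2 Reservoir Sampling Procedure

Independent repetition can cancel the factor $C_k$ when recall is small. Sets with large recall are instead stored with certainty, using the following result. It does not require independent states.

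**Theorem 3.** *Let $(S_t,Z_t)_{t\le T}$ be a finite-valued process. Suppose that each $Z_t$ takes at most $2^b$ values, and that $S_{[t]}$ is independent of $(S_s,Z_s)_{s>t}$ given $Z_t$. For every $n\ge1$ there is a fixed schedule $H$ with $n$ slots such that*
$$I(S_A;Z_t\mid S_{H_t})\le |A|\,b/n\qquad\text{for all }t\le T,\ A\subseteq[t].$$

*Proof.* See Appendix C. ∎

Theorem 3 also covers an agent that acts on a partially observable Markov environment according to its recurrent state. In that case $Z_t$ consists of the recurrent state and the hidden state of the environment.

The reservoir of Theorem 1 is built as follows.

> **Algorithm 1.** Let $\kappa=(2/\alpha)^k$ and $n_0=\lceil4^{k+1}k\kappa b\rceil$.
>
> 1. Obtain $H$ from Theorem 3, with $Z_t=M_t$ and $n_0$ slots.
> 2. Form the hybrid memory $Y_t=(M_t,S_{H_t})$, which has size $n_0$.
> 3. Draw $\lceil2\kappa C_k\rceil$ independent schedules from the reservoir that Theorem 2 gives for $Y$.
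> 4. Return the union $R$ of these schedules and $H$.

Young, Sutton and Yang (2018, Corollary 1.1) give a sampler that receives one positive weight $w_i$ with each state. Once $n$ states have arrived, it holds an $n$-subset of the indices seen, with probability proportional to the product of their weights. Before then it holds all of them. Each update takes $O(n)$ time. This interface suffices for our purpose.

**Corollary 1.1.** *For every $\epsilon>0$ there are random weights $w_i\in(0,1)$, independent of the states, for which this sampler with at most $C(k,\alpha)b$ slots has error at most $\operatorname{err}(h\mid M_t)+\epsilon\operatorname{Var}h$ on every $(k,\alpha)$-query at every time $t$.*

*Proof.* See Appendix D. ∎

If performance is averaged over a given distribution of queries, some fixed choice of these weights does at least as well as the random one.

## 4 Examples and Results

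**Learning what to remember.** Let $\Theta$ be a finite set of tasks, one of which is true. Before each episode the learner chooses a memory. A fresh stream is drawn, together with an independent label $x$ from a known finite distribution. The label specifies a read time $t(x)$. Under task $\theta$, the learner receives a feedback bit whose conditional mean given the stream and label is $h_{\theta,x}(S_{[t(x)]})\in[1/4,3/4]$.

The record of the episode consists of $x$, the memory content at time $t(x)$, and the feedback. The learner may keep all records and compute freely between episodes. It *identifies* the task if it names $\theta$ with probability at least $3/4$, whichever $\theta$ is true.

**Theorem 4.** *Suppose every difference $h_{\theta,x}-h_{\theta',x}$ is a $(k,\alpha)$-query at time $t(x)$. If some learner using $b$-bit recurrent memories identifies the task in $N$ episodes, then some learner using schedules with at most $C(k,\alpha)b$ slots identifies it in $\lceil86N\ln|\Theta|\rceil$ episodes.*

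*Proof.* See Appendix E. ∎

This holds for every such family of tasks, without any symmetry assumption. The next four examples show why Theorem 1 has the form it does.

**Sharpness is needed.** A $b$-bit memory can hold the parities of $b$ disjoint $k$-tuples of fair bits. A reservoir with zero error must hold all $kb$ bits. Hence $C(k,1/2)\ge k$, and the linear dependence on $b$ is optimal.

**Rare features need content-dependent writing.** Let $S_i=1$ with probability $1/T$, and $S_i=0$ otherwise. Storing the position of the first $1$ takes $O(\log T)$ bits and gives error at most $(1-1/e)/T$ on each $S_i$. A reservoir has error $P(i\notin R_T)(1-1/T)/T$, so it needs $\Omega(T)$ slots to match this. The dependence on $\alpha$ therefore cannot be removed for schedules that ignore the states.

**Dependence can favor compression.** Let $\zeta$ be a hidden fair sign, and let the $S_i\in\{\pm1\}$ be conditionally independent with mean $\zeta\eta$, where $\eta=T^{-1/4}$. The running sum takes $O(\log T)$ bits, and at time $T$ it explains variance at least $\eta^2$ of each $S_i$. For any set $R$ of at most $n$ indices,
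$$E\big(E[\zeta\mid S_R]^2\big)\le2I(\zeta;S_R)\le2n\eta^2.$$
On average over $i$, a reservoir thus explains at most $n/T+2n\eta^4=3n/T$. It needs at least $\sqrt T/3$ slots. For dependent states the additive bound of Theorem 3 survives, but Theorem 1 does not.

**The loss matters.** For a $\pm1$-valued query, the best guess from $M_t$ has correlation $c=E|E[h\mid M_t]|$ with the answer. Since $|x|\ge x^2$ on $[-1,1]$, Theorem 1 gives the reservoir correlation at least $c^2$. The square is unavoidable. The majority of $T$ fair bits has correlation of order $T^{-1/2}$ with each bit, while a reservoir has correlation at most $n/T$ with some bit.

## 5 Conclusion

For sharp queries on independent states, admitting and evicting states is as informative as arbitrary recurrent compression, up to a constant factor between slots and bits. The factor is independent of the history length, and one weight chosen at write time is enough to implement the evictions. The same comparison bounds the number of episodes needed to learn.

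These are statements about information. We do not compute the weights efficiently or prove that gradient descent finds them. Our constants are also large: the proof gives $C_k\le(2k)^{O(k^3)}$. Their true growth remains open, as does the question of whether content-dependent weights can remove the dependence on $\alpha$.

## A Proof of Lemma 1

We begin with a version in which the size of the set is bounded.

**Lemma 2.** *Let $g$ be a function of $S_I$, let $q\ge2$ be even, and put $q'=q/(q-1)$. There is a random set $U_q\subseteq I$ with $|U_q|\le kq$ and*
$$\|g^{=A}\|_1^2\le12^k\|g\|_{q'}^2\,P(A\subseteq U_q)\qquad(1\le|A|\le k).$$

*Proof.* Put $\beta_A=\|g^{=A}\|_1$. By the finite minimax theorem, it suffices to show, for all $p(A)\ge0$, that
$$V:=\sum_Ap(A)\beta_A^2\le12^k\|g\|_{q'}^2\,D,\qquad\text{where }D=\max_{|U|\le kq}\sum_{A\subseteq U}p(A).$$
We may assume $V>0$. Let $h_A=(\operatorname{sign}g^{=A})^{=A}$, so that $\|h_A\|_\infty\le2^k$ and $E[gh_A]=\beta_A$. With $\Pi=\sum_Ap(A)\beta_Ah_A$,
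$$V=E[g\Pi]\le\|g\|_{q'}\|\Pi\|_q.\tag{1}$$

Put $F=\Pi^{q/2}$ and $G=\Pi^{q/2-1}$. Draw independent sets $U,U'$ with
$$P(U=W)=\frac{\|F^{=W}\|_2^2}{\|F\|_2^2},\qquad P(U'=W)=\frac{\|G^{=W}\|_2^2}{\|G\|_2^2}.$$
Both $F$ and $G$ are sums of functions of at most $kq/2$ states, so $|U\cup U'|\le kq$.

Fix $A$. For $B\subseteq A$, let $F_B$ be the sum of the $F^{=W}$ with $W\cap A=B$, and define $G_B$ in the same way. If some $i\in A$ lies outside $B\cup B'$, then $F_BG_{B'}$ does not depend on $S_i$, while $E_ih_A=0$. Such pairs contribute nothing to $E[h_AFG]$. At most $3^k$ pairs remain, and Cauchy–Schwarz gives
$$|E[h_AFG]|\le2^k\sum_{B\cup B'=A}\|F_B\|_2\|G_{B'}\|_2\le12^{k/2}\|F\|_2\|G\|_2\,P(A\subseteq U\cup U')^{1/2}.$$
Now $\|\Pi\|_q^q=E[\Pi FG]$ and $\|F\|_2\|G\|_2\le\|\Pi\|_q^{q-1}$. Hence
$$\|\Pi\|_q\le12^{k/2}\sum_Ap(A)\beta_A\,P(A\subseteq U\cup U')^{1/2}\le12^{k/2}\sqrt{VD}.$$
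Substituting in (1) proves the claim. ∎

*Proof of Lemma 1.* Write $f-1=\sum_qg_q$ over $q=2,4,8,\dots$, and define masses $\mu_q$, by
$$g_2=(f-1)1[f\le e^2],\qquad\mu_2=Eg_2^2,$$
$$g_q=(f-1)1[e^{q/2}<f\le e^q],\qquad\mu_q=E\big[f\,1[e^{q/2}<f\le e^q]\big]\qquad(q\ge4).$$
Omit any $q$ with $\mu_q=0$. We have $\sum_q\mu_q\le e^4+1$.

For $q\ge4$, interpolation gives $\|g_q\|_{q'}\le\|g_q\|_1^{1-1/q}\|g_q\|_\infty^{1/q}\le e\mu_q^{1-1/q}$. Treating the cases $\mu_q\ge e^{-q}$ and $\mu_q<e^{-q}$ separately, we get
$$\|g_q\|_{q'}^2/\mu_q\le e^2\mu_q^{1-2/q}\le e^4(\mu_q+e^{-q}).$$
For $q=2$ the left side equals $1$. So the sum of these ratios is bounded by an absolute constant.

Let $U_q$ be the set that Lemma 2 gives for $g_q$. Take $U=U_q$ with probability $\mu_q/(e^4+1)$, and $U=\emptyset$ with the remaining probability. For nonempty $A$,
$$\|f^{=A}\|_1^2\le12^k\Big(\sum_q\|g_q\|_{q'}P(A\subseteq U_q)^{1/2}\Big)^2\le C\sum_q\mu_qP(A\subseteq U_q)\le C\,P(A\subseteq U).$$
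The case $A=\emptyset$ is trivial. Finally, $q<2\ln f$ on the support of $g_q$ when $q\ge4$. Therefore $E|U|^a\le\sum_q\mu_q(kq)^a\le(2k)^aE\psi_a(f)$. ∎

## B Proof of Theorem 2

We first establish four lemmas. Fix a hybrid memory of size $b\ge k\ge1$. Conditional on $Y_u=y$, the memory from time $u$ onward is a hybrid memory of size $b$ for the stream $S_{u+1},\dots,S_T$, because the older states it holds are now constants. We call it the *restarted* memory. Its recall of $A\subseteq(u,t]$ is
$$\rho_{u,t}(A;y)=E\big[\beta(A\mid Y_u,Y_t)^2\,\big|\,Y_u=y\big].$$

We will use the following bound twice. For $N\ge b$, a uniformly random $b$-subset of an $N$-set contains any prescribed set of at most $k$ elements with probability at least
$$\binom bk\Big/\binom Nk\ge\Big(\frac b{eN}\Big)^k.\tag{2}$$

**Lemma 3.** *For $u\le v\le t$ and $A\subseteq(u,t]$,*
$$\rho_{u,t}(A;y)\le E\big[\beta(A\cap[v]\mid Y_u,Y_v)^2\;\rho_{v,t}(A\setminus[v];Y_v)\,\big|\,Y_u=y\big].$$

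*Proof.* By (P1) and Jensen's inequality, conditioning on $Y_v$ as well can only increase the expected square of $\beta$. Given $(Y_u,Y_v,Y_t)$, the block $S_{(u,v]}$ is conditioned on leading from $Y_u$ to $Y_v$, and the block $S_{(v,t]}$ on leading from $Y_v$ to $Y_t$. The two blocks are therefore conditionally independent. Apply (P2), and average over $Y_t$ using the Markov property of $Y$. ∎

**Lemma 4.** *Let $(N_s)$ be a martingale with values in $[0,1]$, let $a\ge1$ be an integer, and put $\Phi(x)=x(a+\ln(1/x))^a$ with $\Phi(0)=0$. For disjoint intervals $(u_j,w_j]$,*
$$\sum_jE\big[N_{u_j}\psi_a(N_{w_j}/N_{u_j})\big]\le2^{a+3}E\Phi(N_0),$$
*where the expression in brackets is read as zero if $N_{u_j}=0$.*

*Proof.* Write $\Gamma(x)=a+\ln(1/x)\ge a$. Then
$$-\Phi''(x)=a\Gamma^{a-2}(\Gamma-a+1)/x\ge\Gamma^{a-1}/x.$$
Consequently
$$\Delta(x,y):=\Phi(x)+\Phi'(x)(y-x)-\Phi(y)\ge\int_x^y(y-z)\,\Gamma(z)^{a-1}\,\frac{dz}z.$$
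If $y\le e^2x$, this is at least $(y-x)^2/(2e^2x)$. If $y>e^2x$, restrict the integral to $[x,\sqrt{xy}]$. There $y-z\ge y/2$ and $\Gamma(z)\ge\frac12\ln(y/x)$, which gives the lower bound $2^{-a-1}y\ln^a(y/x)$. In both cases $x\psi_a(y/x)\le2^{a+3}\Delta(x,y)$.

The linear term of $\Delta(N_{u_j},N_{w_j})$ has mean zero, so its expectation is $E\Phi(N_{u_j})-E\Phi(N_{w_j})$. Since $\Phi(N_s)$ is a nonnegative supermartingale, these differences sum to at most $E\Phi(N_0)$. ∎

**Lemma 5.** *For each $u\le w\le v$ there is a random set $U=U(u,w,v)\subseteq(u,w]$, drawn from a law determined by $(Y_u,Y_v)$, with the following properties.*

1. *If $A\subseteq(u,w]$ and $|A|\le k$, then $\beta(A\mid Y_u,Y_v)^2\le C\,P(A\subseteq U\mid Y_u,Y_v)$.*
2. *If the intervals $(u_j,w_j]\subseteq[v]$ are disjoint and $a\in\{1,k\}$, then $\sum_jE|U(u_j,w_j,v)|^a\le Cb^a$.*
3. *$E[\,|U|^k\mid Y_u]\le Cb^k$.*

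*Proof.* Apply Lemma 1 to the conditional law of $S_{(u,w]\setminus H_v}$ given $(Y_u,Y_v)$, obtaining $U^\circ$. Put $U=U^\circ\cup(H_v\cap(u,w])$. The states indexed by $H_v$ are determined by $Y_v$, so (P1) and (P2) give
$$\beta(A\mid Y_u,Y_v)\le2^k\beta(A\setminus H_v\mid Y_u,Y_v).$$
This proves part 1.

For each value $m$ of $M_v$, consider the martingale $N_s^m=P(M_v=m\mid S_{[s]},S_{H_v})$. The conditional law used above is unchanged if we also condition on $S_{[u]}$. By Bayes' rule and independence, its density when $M_v=m$ is $N_w^m/N_u^m$. Lemma 1 therefore gives
$$E|U^\circ|^a\le(2k)^a\sum_mE\big[N_u^m\psi_a(N_w^m/N_u^m)\big].$$
Sum over the disjoint intervals and apply Lemma 4. By concavity of $\Phi$, and because $a\le k\le b$,
$$\sum_m\Phi(N_0^m)\le2^b\Phi(2^{-b})=(a+b\ln2)^a\le(2b)^a.$$
Also $\sum_j|H_v\cap(u_j,w_j]|^a\le b^a$. This proves part 2. Part 3 is part 2 for the restarted memory and a single interval. ∎

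The set $U$ can occasionally be much larger than $b$. We handle those outcomes with a second draw, which visits them more often and keeps only part of the set.

**Lemma 6.** *Given $u\le w\le v$ and a value $y$ of $Y_u$, one can draw values $z,z'$ of $Y_v$ and sets $K,K'\subseteq(u,w]$, with $|K|\le b$ and $|K'|\in\{0,b\}$, so that the following hold.*

1. *The law of $z$ is that of $Y_v$ given $Y_u=y$.*
2. *There is a constant $\Gamma_k\ge1$ such that, for nonempty $A\subseteq(u,w]$ with $|A|\le k$ and every function $F\ge0$,*
$$E\big[\beta(A\mid Y_u,Y_v)^2F(Y_v)\,\big|\,Y_u=y\big]\le\Gamma_k\,E\big[1[A\subseteq K]F(z)+1[A\subseteq K']F(z')\big].$$
3. *Let $\bar L(u,w,v)$ be the mean of $|K|+|K'|$ when $y$ has the law of $Y_u$. For disjoint intervals $(u_j,w_j]\subseteq[v]$, we have $\sum_j\bar L(u_j,w_j,v)\le Cb$.*

*Proof.* Let $\nu$ be the law of $(Y_v,U)$ given $Y_u=y$. Draw $(z,U)$ from $\nu$. Put $K=U$ if $|U|\le b$, and $K=\emptyset$ otherwise.

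For the second draw, give each outcome $(z',U')$ with $|U'|>b$ the probability $c\,(|U'|/b)^k\nu(z',U')$. By Lemma 5(3), we can choose $c>0$ depending only on $k$ so that these probabilities sum to at most one. Let $K'$ be a uniformly random $b$-subset of $U'$. With the remaining probability, put $K'=\emptyset$ and $z'=z$.

By Lemma 5(1), the left side in part 2 is at most $C\,E_\nu[1[A\subseteq U]F(z)]$. The outcomes with $|U|\le b$ contribute exactly $E[1[A\subseteq K]F(z)]$ to this expectation. By (2), the others contribute at most $(e^k/c)\,E[1[A\subseteq K']F(z')]$. Finally $\bar L\le E|U|+cb\,E(|U|/b)^k$, so part 3 follows from Lemma 5(2). ∎

*Proof of Theorem 2.* Consider prices $p(A,t)\ge0$, defined for $0\le t\le T$ and $A\subseteq[t]$, that vanish when $|A|>k$. The *reward* of a schedule is $\sum_{A,t}p(A,t)1[A\subseteq R_t]$. Let $\mathrm{OPT}(p)$ be the largest reward attainable with $b$ slots. By the finite minimax theorem, it suffices to prove
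$$V:=\sum_{A,t}p(A,t)\rho_t(A)\le C_k\,\mathrm{OPT}(p).\tag{3}$$

We prove (3) by induction on $k$, for all streams and hybrid memories at once, with $C_k\ge1$. Prices on the empty set contribute equally to $V$ and to every reward. This settles $k=0$ and lets us assume $p(\emptyset,t)=0$. Unless $p=0$, we may then normalize so that $\mathrm{OPT}(p)=1$.

**Step 1: a clock.** Let $\Lambda_t$ be the largest reward that a schedule with $b$ slots can collect at times up to $t$. Put
$$\lambda_t=\Lambda_t+t/T\in[0,2].$$
Say that a schedule *lives in* a real interval $Q$ if $i\in R_t$ implies $\lambda_{i-1},\lambda_t\in Q$.

Suppose such a schedule has $b$ slots and is not identically empty. Let $u$ and $v$ be the first and last times with clock value in $Q$. The schedule is empty outside the times $(u,v]$, so it can be appended to a schedule attaining $\Lambda_u$. Its reward is therefore at most $\Lambda_v-\Lambda_u\le|Q|$.

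For a schedule with $4b$ slots, give each index a free slot when it enters and leave it there until eviction. Retain a uniformly random $b$ of the slots. By (2),
$$\text{a schedule with }4b\text{ slots living in }Q\text{ has reward at most }(4e)^k|Q|.\tag{4}$$

**Step 2: a random tree.** Draw $\omega$ uniformly from $[0,2)$. Start from the root interval $[-\omega,4-\omega)$, which contains $[0,2]$, and halve repeatedly until the leaves have length less than $1/T$. Define
$$\sigma(r)=\big|\{i\in[T]:\lambda_{i-1}<r\}\big|.$$
For a node $J$, let $u_J$ be the value of $\sigma$ at its left endpoint. Note that $\lambda_t\in J$ implies $u_J\le t$.

Let $\delta=2^{-s}$ be the largest power of two not exceeding $(10k)^{-2}$. To an internal node $P=[r-\ell,r+\ell)$, associate the triple
$$(u,w,v)=\big(\sigma(r-\ell),\ \sigma(r-\delta\ell),\ \sigma(r)\big),$$
and call $(u,w]$ the *core* of $P$.

We give each node a simulated memory value $y_P$, beginning with $Y_0$ at the root. At an internal node $P$, use Lemma 6 with its triple, the value $y_P$ and fresh randomness to draw $z_P,z'_P,K_P,K'_P$. The left child receives $y_P$ and the right child receives $z_P$. Given $\omega$, each $y_P$ then has the law of $Y_{u_P}$.

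Call $L_P=|K_P|+|K'_P|$ the *load* of $P$. Its mean given $\omega$ depends only on $r$ and $\ell$, and we write it as $\bar L(r,\ell)$. For each $\ell$, the midpoints of the nodes of length $2\ell$ lie in $[-2,4]$ and have intensity at most $1/\ell$. Indeed, for $\ell\le1$ they belong to a uniformly shifted lattice of spacing $2\ell$, and for $\ell=2$ the midpoint has density $1/2$.

For fixed $r$, the intervals $[r-\ell,r-\delta\ell)$ split into $s$ families of disjoint intervals as $\ell$ ranges over powers of two. Their triples all have $v=\sigma(r)$. Lemma 6(3) thus gives $\sum_\ell\bar L(r,\ell)\le Cb$, and so
$$E\sum_P|P|\,L_P\le2\int_{-2}^4\sum_\ell\bar L(r,\ell)\,dr\le Cb.\tag{5}$$

**Step 3: groups.** Partition the internal nodes into groups, working down from the root, which begins a group. Call a node *full* if the loads on the path from the top of its group to that node, both ends included, sum to at least $b$. Each internal child of a full node begins a new group. Each internal child of any other node joins its parent's group.

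We name a group by its top interval $Q$. Its *exits* are those children of its members that are not themselves members. The exits partition $Q$. Since $L_P\le2b$, the total load on a downward path within a group is at most $3b$. Any node with $K'_P\ne\emptyset$ is full.

A path from the root to a leaf meets at most $1+b^{-1}\sum L_P$ groups, where the sum runs along the path. Integrating over the points of the root and using (5), we get
$$E\sum_Q|Q|\le4+b^{-1}E\sum_P|P|L_P\le C.\tag{6}$$

**Step 4: smaller problems at the exits.** For an exit $J$ of a group $Q$, let $B_J$ be the union of $K_P\cup K'_P$ over the members $P$ of $Q$ that contain $J$. Define prices for the stream after time $u_J$ by
$$p_J(A',t)=1[\lambda_t\in J]\sum_{\emptyset\ne B\subseteq B_J\cap[u_J]}p(B\cup A',t),\qquad A'\subseteq(u_J,t].$$
These vanish when $|A'|>k-1$. The induction hypothesis for the restarted memory therefore gives, for every possible value $y$ of $Y_{u_J}$,
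$$V_J(y):=\sum_{A',t}p_J(A',t)\,\rho_{u_J,t}(A';y)\le C_{k-1}\mathrm{OPT}(p_J).\tag{7}$$

Let $R^J$ attain $\mathrm{OPT}(p_J)$. Define one schedule for the whole group by
$$R_t=R_t^J\cup(B_J\cap[t])\quad\text{when }\lambda_t\text{ lies in the exit }J,$$
and $R_t=\emptyset$ when $\lambda_t\notin Q$. To check that no index returns after eviction, take $i\in R_t$ with $i<t$.

- If $i\in K_P\cup K'_P$ for a member $P\supseteq J$, then $\lambda_{i-1}$ and $\lambda_t$ lie in $P$. So does $\lambda_{t-1}$, and hence $i\in R_{t-1}$.
- If $i\in R_t^J$, then $\lambda_{i-1}$ and $\lambda_t$ lie in $J$. So does $\lambda_{t-1}$, and $i\in R^J_{t-1}\subseteq R_{t-1}$.

This schedule lives in $Q$, uses at most $4b$ slots, and has reward at least $\sum_J\mathrm{OPT}(p_J)$, summed over the exits of $Q$. Summing over all groups, (4) and (6) give
$$E\sum_J\mathrm{OPT}(p_J)\le C.\tag{8}$$

**Step 5: good pairs.** Let $i\le t$ and $d=\lambda_t-\lambda_{i-1}\ge1/T$. The points $\lambda_{i-1}$ and $\lambda_t$ lie in different leaves, so a unique node $[r-\ell,r+\ell)$ has the first in its left half and the second in its right half. This node has $2\ell>d$. If $i$ is outside its core, then
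$$\lambda_{i-1}<r\le\lambda_{i-1}+\min(d,\delta\ell).$$
The probability of this event is at most
$$\sum_{\ell>d/2}\min(d/\ell,\delta)\le\sum_{\ell>d/2}\sqrt{\delta d/\ell}\le5\sqrt\delta\le\frac1{2k}.$$
Call $(A,t)$ *good* if each $i\in A$ lies in the core of its separating node. This depends only on $\omega$, and it has probability at least $1/2$ when $|A|\le k$.

**Step 6: charging a good pair to an exit.** Fix $\omega$ and a good pair $(A,t)$ with $1\le|A|\le k$. Let $P_0\supset P_1\supset\dots\supset P_D$ be the path from the root to the leaf containing $\lambda_t$. Abbreviate the subscript $P_d$ to $d$, and put
$$A_d=A\cap(u_d,u_{d+1}],\qquad r_d(y)=\rho_{u_d,t}(A\setminus[u_d];y).$$
The sets $A_d$ partition $A$. A nonempty $A_d$ lies in the core of $P_d$, and the path turns right there.

Let $E_d$ denote expectation given the draws at $P_0,\dots,P_{d-1}$. If $A_d=\emptyset$, then $r_d(y_d)\le E_d\,r_{d+1}(y_{d+1})$. This is an equality at a left turn, and follows from Lemma 3 and Lemma 6(1) at a right turn. If $A_d\ne\emptyset$, Lemma 3 and Lemma 6(2) give
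$$r_d(y_d)\le\Gamma_k\,E_d\big[1[A_d\subseteq K_d]\,r_{d+1}(y_{d+1})+1[A_d\subseteq K'_d]\,r_{d+1}(z'_d)\big].$$
Let $\chi_d$ indicate that $A_j\subseteq K_j$ for all $j<d$, and let $n_d\le k$ count the nonempty $A_j$ with $j<d$. The two inequalities show that
$$X_d=\Gamma_k^{n_d}\chi_d\,r_d(y_d)+\sum_{j<d:\,A_j\ne\emptyset}\Gamma_k^{n_{j+1}}\chi_j\,1[A_j\subseteq K'_j]\,r_{j+1}(z'_j)$$
is a submartingale with $X_0=\rho_t(A)$.

Let $d_0$ be the first index with $A_{d_0}\ne\emptyset$, and let $J=P_\tau$ be the exit through which the path leaves the group of $P_{d_0}$. Whether $\tau=d$ is decided by the draws before $P_d$, so $\tau$ is a bounded stopping time. Hence $\rho_t(A)\le E[X_\tau\mid\omega]$.

A nonzero term of the sum in $X_\tau$ has $j\ge d_0$ and $K'_j\ne\emptyset$. Then $P_j$ is full, so $j=\tau-1$. Moreover, $A\cap[u_J]$ is the union of the $A_j$ with $d_0\le j<\tau$, and all the corresponding nodes belong to the group. For any exit $J$, put $y'_J=z'_P$ if $J$ is the right child of $P$, and $y'_J=y_J$ otherwise. We obtain
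$$X_\tau\le\Gamma_k^k\;1\big[\emptyset\ne A\cap[u_J]\subseteq B_J\big]\,\big(r_\tau(y_J)+r_\tau(y'_J)\big).$$
After multiplication by $p(A,t)$, the right side is $\Gamma_k^k$ times the contribution of $(A,t)$ to $V_J(y_J)+V_J(y'_J)$.

Now sum over the good pairs and average over $\omega$. By Step 5, (7) and (8),
$$\frac V2\le\Gamma_k^k\,E\sum_J\big(V_J(y_J)+V_J(y'_J)\big)\le2\Gamma_k^kC_{k-1}\,E\sum_J\mathrm{OPT}(p_J)\le C\,C_{k-1}.$$
This proves (3) and completes the induction. ∎

## C Proof of Theorem 3

Put $\theta=b/n$ and $H_{T+1}=\emptyset$. For $s=T,\dots,1$, let $G_s=H_{s+1}\cap[s]$, choose $A_s\subseteq[s]\setminus G_s$ to maximize
$$I(S_A;Z_s\mid S_{G_s})-\theta|A|,$$
and set $H_s=G_s\cup A_s$. Then $H_{s+1}\subseteq H_s\cup\{s+1\}$. Comparing $A_s$ with its supersets and using the chain rule gives $I(S_A;Z_s\mid S_{H_s})\le\theta|A|$, as required.

It remains to bound $|H_t|$. For $s\ge t$, write $A_s^-=A_s\cap[t]$ and $A_s^+=A_s\setminus[t]$. Comparing $A_s$ with $A_s^+$ gives
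$$\begin{aligned}\theta|A_s^-|&\le I(S_{A_s^-};Z_s\mid S_{G_s},S_{A_s^+})\\&\le I(S_{A_s^-};Z_s,S_{G_s\setminus[t]},S_{A_s^+}\mid S_{G_s\cap[t]})\\&\le I(S_{A_s^-};Z_t\mid S_{G_s\cap[t]}).\end{aligned}$$
The last step is data processing, using the conditional independence given $Z_t$.

The sets $A_s^-$ with $s\ge t$ partition $H_t$, and $G_s\cap[t]=\bigcup_{s'>s}A_{s'}^-$. Summing over $s$ and applying the chain rule yields $\theta|H_t|\le I(S_{H_t};Z_t)\le b\ln2$. Thus $|H_t|\le n$. ∎

## D Proofs of Theorem 1 and Corollary 1.1

*Proof of Theorem 1.* The reservoir returned by Algorithm 1 has at most $(\lceil2\kappa C_k\rceil+1)n_0\le C(k,\alpha)b$ slots.

Fix $t$ and a set $A\subseteq[t]$ with $|A|\le k$ and $A\not\subseteq H_t$. Let $f$ be the conditional density of $S_{A\setminus H_t}$ given $Y_t$. Subtracting a constant from $f$ does not change its nonempty components. Together with (P1) and (P2), this gives $\beta(A\mid Y_t)\le2^k\|f-1\|_1$. By Pinsker's inequality, independence of the states, and Theorem 3,
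$$\rho_t(A)\le2\cdot4^k\,I(S_{A\setminus H_t};M_t\mid S_{H_t})\le\frac{2\cdot4^kkb}{n_0}\le\frac1{2\kappa}.$$
Since $1-e^{-2x}\ge x$ on $[0,1/2]$, the independent schedules in step 3 give
$$P(A\subseteq R_t)\ge1-e^{-2\kappa\rho_t(A)}\ge\kappa\rho_t(A).\tag{9}$$

Let $h$ be a $(k,\alpha)$-query at time $t$. It has at most $2^k$ nonzero components. Each is a function of the features, whose joint values have probability at least $\alpha^k$. Thus $\|h^{=A}\|_\infty^2\le\alpha^{-k}\|h^{=A}\|_2^2$.

Put $g=\sum_{A\not\subseteq H_t}h^{=A}$, so that $h-g$ is a function of $Y_t$. Cauchy–Schwarz and (P3) give
$$\operatorname{err}(h\mid Y_t)=\|g\|_2^2-\|E[g\mid Y_t]\|_2^2\ge\sum_{A\not\subseteq H_t}\big(1-\kappa\rho_t(A)\big)\|h^{=A}\|_2^2.$$
For any random index set $R_t$ independent of the states, orthogonality gives
$$\operatorname{err}(h\mid R_t,S_{R_t})=\sum_AP(A\not\subseteq R_t)\,\|h^{=A}\|_2^2.\tag{10}$$
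Using $H_t\subseteq R_t$ and (9), we conclude that $\operatorname{err}(h\mid R_t,S_{R_t})\le\operatorname{err}(h\mid Y_t)\le\operatorname{err}(h\mid M_t)$. ∎

*Proof of Corollary 1.1.* Draw $R$ from Theorem 1, and give the sampler the same number $n$ of slots. Let $e_i$ be the last time at which $i\in R_t$, or $0$ if there is none. Set
$$w_i=\exp\big(\gamma(e_i-T-1)\big),$$
where $\gamma>0$ satisfies $T^2e^{-\gamma}\le\epsilon$.

Suppose the sampler's set $\mathcal M_t$ omits some $i\in R_t$. Then $t>n$, and $\mathcal M_t$ contains some $j\in[t]\setminus R_t$. Here $e_j<t\le e_i$, so replacing $j$ by $i$ multiplies the probability of the set by at least $e^\gamma$. For fixed $(i,j)$ this replacement is injective, so the corresponding event has probability at most $e^{-\gamma}$. Hence $P(R_t\not\subseteq\mathcal M_t)\le\epsilon$. The claim follows by applying (10) to both $R_t$ and $\mathcal M_t$. ∎

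## E Proof of Theorem 4

Fix a distribution $\mu$ on $\Theta$, and let $\bar h_x=E_{\theta\sim\mu}h_{\theta,x}$. For a memory with contents $W_t$, define
$$d_W(\theta)=E\Big(E\big[h_{\theta,x}-\bar h_x\,\big|\,x,W_{t(x)}\big]^2\Big).$$
The law of $(x,W_{t(x)})$ does not depend on the task, and all feedback means lie in $[1/4,3/4]$. So the relative entropy between one record under $\theta$ and one under $\bar h$, in either order, lies between $2d_W(\theta)$ and $\frac{16}3d_W(\theta)$.

Run the given recurrent learner with feedback generated from $\bar h$, and let $M^{(1)},\dots,M^{(N)}$ be the memories it chooses. All but at most one $\theta$ are named with probability at most $1/2$. For each such $\theta$, this run is at total variation distance at least $1/4$ from the run under $\theta$. Pinsker's inequality and the chain rule give
$$E_{\bar h}\sum_{j=1}^Nd_{M^{(j)}}(\theta)\ge\frac3{16}\cdot\frac18=\frac3{128}.$$
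Averaging over $\mu$, we find a single $b$-bit recurrent memory $M$ with
$$E_\mu d_M(\theta)\ge\frac{3(1-\max_\theta\mu(\theta))}{128N}.\tag{11}$$

For independent $\theta,\theta'\sim\mu$ and any memory $W$,
$$E_\mu d_W(\theta)=\tfrac12E_{\theta,\theta'}E\Big(E\big[h_{\theta,x}-h_{\theta',x}\,\big|\,x,W_{t(x)}\big]^2\Big).$$
By Theorem 1, replacing $M$ by its reservoir does not decrease this quantity. Some fixed schedule therefore satisfies (11) as well. When $\theta\sim\mu$, one episode with that schedule yields mutual information at least $3(1-\max\mu)/(64N)$ about $\theta$.

Start from any prior, and in each episode use the schedule just constructed for the current posterior. Let $\varepsilon_j$ be the expected Bayes error after $j$ episodes, which is nonincreasing in $j$. After $N'$ episodes the chain rule gives
$$\ln|\Theta|\ge\frac3{64N}\sum_{j<N'}\varepsilon_j\ge\frac{3N'}{64N}\,\varepsilon_{N'}.$$
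Thus $N'=\lceil86N\ln|\Theta|\rceil$ gives error at most $1/4$ under every prior. There are finitely many deterministic learners that use schedules for $N'$ episodes. The minimax theorem provides a mixture of them with error at most $1/4$ for every $\theta$. ∎
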